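\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{es}[theorem]{Example}

\title{A Local Representation Theorem for the Matching Polytope,\\ and Linear GENEOs on Countable Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite domain with a transitive group, every linear Group Equivariant Non-Expansive Operator (GENEO) is an integral of permutations with respect to an invariant signed measure, called a permutant measure. The proof decomposes a matrix and then averages over the group, a step that is unavailable for non-amenable groups. We replace it with a decomposition that respects all symmetries from the start.
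Our main theorem is a local form of Edmonds' matching polytope theorem. For every $\eps\in(0,1)$ there is a randomized rule that turns any point $w$ of the matching polytope of any countable graph into a matching containing each edge $e$ with probability exactly $(1-\eps)w_e$. Each edge inspects only a neighbourhood whose radius depends on $\eps$ alone, even if the degrees are infinite.
It follows that, for every group of automorphisms, every invariant point of the polytope is the mean of an invariant random matching. In particular, the Birkhoff--von Neumann theorem holds equivariantly for every group acting on a countable set. For a transitive action on such a set, all linear GENEOs given by matrices are represented by permutant measures on permutations if and only if the action is unimodular. If edges are replaced by sets of at most three points, the invariant theorem holds for a countable group exactly when the group is amenable. As an application, the Borel fractional chromatic index of a bounded-degree Borel graph equals the classical one.
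\end{abstract}

\medskip
\noindent\textbf{Keywords:} Group equivariant non-expansive operator, permutant measure, Birkhoff--von Neumann theorem, matching polytope, local algorithm, non-amenable group

\medskip
\noindent\textbf{MSC 2020:} 05C70, 15B51, 60C05, 03E15, 43A07, 68W15

\section{Introduction}

Group Equivariant Non-Expansive Operators (GENEOs) model agents that process signals stably and in agreement with prescribed symmetries \cite{BFGQ}. On finite domains, the linear ones have a concrete description. If a group acts transitively on a finite set $X$, each linear GENEO on the signals over $X$ has the form $\p\mapsto\sum_h \p h\,\mu(h)$, where $\mu$ is a conjugation-invariant signed measure on the permutations of $X$, of total variation at most $1$ \cite{BBBFQ}. Conti, Frosini and Quercioli \cite{CFQ} extended this to operators between two different finite domains, with arbitrary maps in place of permutations. They left two tasks open: to remove the finiteness assumption, and to find concrete methods for constructing these \emph{permutant measures}.

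Both theorems are proved in two steps. A stochastic matrix is written as a convex combination of $\{0,1\}$-matrices, and the coefficients are then averaged over the group. The first step survives on countable sets, where it amounts to Birkhoff's Problem 111 \cite{Ke,Re}. The second requires amenability, which already fails for the symmetries of a regular tree of degree three or of a regular hyperbolic tiling. So we must ask whether a symmetric average of permutations can always be realized by a symmetric measure.

We show that it can. The reason is a property of matchings that involves no group at all. A permutation is a perfect matching of a bipartite graph, and the Birkhoff--von Neumann theorem is the bipartite case of Edmonds' description of the matching polytope \cite{Ed}. We prove that Edmonds' theorem is \emph{local}: up to a factor $1-\eps$, a random matching with prescribed edge probabilities can be sampled by letting each edge look at weights and independent random labels within a bounded distance. Such a procedure commutes with every symmetry of its input, without knowing what the symmetries are.

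\subsection*{Relation to Other Constructions of Invariant Matchings}

Lyons and Nazarov \cite{LN} and Cs\'oka and Lippner \cite{CL} constructed invariant random perfect matchings of Cayley graphs. These results do not prescribe the edge probabilities. Local algorithms find almost maximum matchings in graphs of bounded degree \cite{NO,EL}, and approximate decompositions into matchings are known in the measure-preserving setting \cite{CLP,PR,To}. There the error is measured on average over the graph. Such a bound gives no information about a particular edge, and on an infinite graph it presupposes unimodularity. Our guarantee holds for each edge separately, and needs no bound on the degrees. To our knowledge it is new even for finite graphs.

The proof draws on several earlier ideas. Recombining two independent matchings along alternating paths was studied by Rabinovich, Sinclair and Wigderson \cite{RSW}. Cutting these paths into short pieces, at a small cost in the edge probabilities, appears in the rounding scheme of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, which starts from a global decomposition into matchings. Our central estimate, Proposition~\ref{prop:key}, is modelled on a bound of Kahn and Kayll \cite{KK} for hard-core distributions on the matchings of finite graphs. It uses the alternating-path argument behind Gallai's lemma \cite{LP}.

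\subsection*{Main Contributions}

\begin{itemize}
\item \textbf{Local Representation:} For every $w$ in the matching polytope of a countable graph, $(1-\eps)w$ is the mean of a random matching produced by a rule whose radius depends only on $\eps$ (Theorem~\ref{thm:local}).
\item \textbf{Invariant Representation:} For every group acting on a countable graph, every invariant point of the polytope is the mean of an invariant random matching (Theorem~\ref{thm:inv}). No amenability, unimodularity, transitivity or local finiteness is assumed.
\item \textbf{Sharpness:} For packings by sets of at most three points, the same statement characterizes the amenable groups among countable groups (Proposition~\ref{prop:three}).
\item \textbf{Linear GENEOs:} For operators given by matrices on countable domains, the theorem of \cite{CFQ} holds under the same transitivity assumption, with optimal control of the fibres of the maps (Theorem~\ref{thm:geneo}). The theorem of \cite{BBBFQ} holds for a transitive action exactly when that action is unimodular (Theorem~\ref{thm:perm}).
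\item \textbf{Applications:} We obtain invariant decompositions of regular graphs without unimodularity, and we compute the Borel fractional chromatic index of every bounded-degree Borel graph.
\end{itemize}

\subsection*{Outline of the Paper}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:build} introduces two operations on random matchings. Section~\ref{sec:local} combines them to prove the local theorem. Section~\ref{sec:inv} treats invariant matchings, and Section~\ref{sec:geneo} returns to GENEOs. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical settings and GENEOs}

Countable sets may be finite. For a nonempty countable set $X$, let $\ell^\infty(X)$ be the space of bounded real functions with the uniform norm, and let $\Aut(X)$ be the group of permutations of $X$. A subgroup $G\subseteq\Aut(X)$ gives a \emph{perception pair} $(\ell^\infty(X),G)$. Fix a second pair $(\ell^\infty(Y),K)$ and a homomorphism $T\colon G\to K$. Juxtaposition of maps denotes composition.

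\begin{definition}
A linear map $F\colon\ell^\infty(X)\to\ell^\infty(Y)$ is a \textbf{linear GENEO} with respect to $T$ if $\|F\|\le1$ and $F(\p g)=F(\p)T(g)$ for all $\p$ and all $g\in G$. A linear map $F$ is \textbf{normal} if it is given by a matrix $B=(b_{yx})$, that is,
\[
F(\p)(y)=\sum_{x\in X}b_{yx}\p(x),\qquad \|F\|=\sup_{y\in Y}\sum_{x\in X}|b_{yx}|<\infty .
\]
\end{definition}

Testing on indicators of points shows that a normal map is equivariant if and only if
\begin{equation}\label{eq:matrix}
b_{T(g)y,\,gx}=b_{yx}\qquad\text{for all } g\in G,\ y\in Y,\ x\in X .
\end{equation}

\begin{definition}
A \textbf{$T$-permutant measure} is a finite signed Borel measure $\mu$ on the product space $X^Y$ that is invariant under $h\mapsto ghT(g)^{-1}$ for all $g\in G$. We write $\|\mu\|$ for its total variation, and we set $F_\mu(\p)(y)=\int\p(h(y))\,d\mu(h)$.
\end{definition}

The map $F_\mu$ is normal, with matrix $b_{yx}=\mu\{h:h(y)=x\}$. It satisfies \eqref{eq:matrix}, and $\|F_\mu\|\le\|\mu\|$. Thus normality is necessary in any representation theorem. It excludes operators such as Banach limits.

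\begin{rem}\label{rem:indep}
If $B$ is stochastic and satisfies \eqref{eq:matrix}, then choosing the values $h(y)$ independently, according to the rows of $B$, gives a $T$-permutant measure with matrix $B$. This gives no control of collisions. The difficulty lies in requiring $h$ to be a permutation or, more generally, to have fibres of prescribed sizes.
\end{rem}

\subsection{The matching polytope and local rules}

Graphs $\Gamma=(V,E)$ are simple and, until Section~\ref{sec:borel}, countable. Degrees may be infinite. A \emph{matching} is a set of pairwise disjoint edges, and a vertex is \emph{free} if it lies in none of them. The matchings form a compact set $\mathcal M(\Gamma)\subseteq\{0,1\}^E$. The \emph{marginals} of a random matching $M$ are the numbers $\PP(e\in M)$.

\begin{definition}
The \textbf{matching polytope} $\MP(\Gamma)$ is the set of all $w\in[0,1]^E$ such that
\[
\sum_{e\ni v}w_e\le1\quad\text{for all }v\in V,\qquad
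\sum_{e\subseteq S}w_e\le\frac{|S|-1}{2}\quad\text{for all finite }S\subseteq V\text{ of odd size}.
\]
\end{definition}

The marginals of any random matching lie in $\MP(\Gamma)$. For finite graphs the converse is Edmonds' theorem \cite{Ed}, which we will not use. If $\Gamma$ is bipartite, the inequalities for odd sets follow by summing the vertex inequalities over the smaller side of $S$.

Two edges are at distance $1$ if they share one vertex. Let $B_r(e)$ be the subgraph formed by the edges at distance at most $r$ from $e$.

\begin{definition}
A \textbf{local rule of radius $r$} assigns a matching $M(\Gamma,w,U)$ to every graph $\Gamma$, every $w\in\MP(\Gamma)$ and every labelling $U\in[0,1]^E$. We require that it be Borel in $(w,U)$ for each $\Gamma$, and that whether $e\in M(\Gamma,w,U)$ depend only on the isomorphism class of $B_r(e)$ with its root $e$, its weights and its labels.
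\end{definition}

Unless otherwise stated, the labels are independent and uniform. Splitting binary digits turns one label into countably many independent ones. Hence a rule may run independent copies of another rule and still use fresh randomness. The marginal of $e$ under a rule of radius $r$ is a Borel function of the weights on $B_r(e)$, so a subsequent rule may also use its value.

\section{Building random matchings via crossover and insertion}\label{sec:build}

We will start from the empty matching and apply two operations. The first changes the correlations while nearly preserving the marginals. The second increases the marginals.

If $M$ and $M'$ are matchings, the graph $(V,M\cup M')$ has maximum degree at most two. Its components are isolated vertices, common edges of $M$ and $M'$, and alternating paths or cycles. The paths may be infinite.

\begin{definition}
Fix $\theta\in(0,1)$ and an integer $\ell\ge1$. The \textbf{crossover} of a random matching $M$ is the random matching $N$ obtained as follows.
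\begin{enumerate}
\item Take an independent copy $M'$ of $M$.
\item Delete each edge of $M\cup M'$ independently with probability $\theta$. Then delete all remaining components with more than $2\ell$ edges. Call the surviving components that contain an edge \emph{pieces}.
\item Toss an independent fair coin for each piece. According to the outcome, put into $N$ either the edges of the piece that lie in $M$, or those that lie in $M'$.
\end{enumerate}
\end{definition}

As the coin of a piece we use the sum modulo $2$ of independent fair bits attached to its edges. Thus, if $M$ is given by a rule of radius $r$, then $N$ is given by a rule of radius $r+2\ell$.

We say that $N$ \emph{follows $M$ at $u$} if every edge of $N$ containing $u$ belongs to $M$. In that case, if $u$ is free in $M$, it is also free in $N$.

\begin{proposition}\label{prop:cross}
Let $N$ be the crossover of $M$.
\begin{enumerate}
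\item[(a)] If $\theta+2(1-\theta)^\ell\le\tau$, then $(1-\tau)\PP(e\in M)\le\PP(e\in N)\le\PP(e\in M)$ for every edge $e$.
\item[(b)] Given $M$, $M'$ and two vertices $u,v$, with probability at least $1/4$ the matching $N$ follows $M$ at both $u$ and $v$.
\item[(c)] Given $M$, $M'$ and vertices $u,v$ in different components of $(V,M\cup M')$, with probability at least $1/4$ the matching $N$ follows $M$ at $u$ and follows $M'$ at $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $M$ and $M'$, and let $e\in M\cup M'$. If $e$ is deleted because its component is too large, then, in one of the two directions from $e$, the next $\ell$ edges exist and all survived the first deletion. So $e$ lies in a piece with some probability $s\in[1-\tau,1]$. Its conditional probability of lying in $N$ is $s\,(1_M(e)+1_{M'}(e))/2$. Taking expectations gives (a).

Now condition also on the deletions. A vertex lying in no piece is free in $N$, so $N$ follows both matchings there. At any other vertex, $N$ follows the matching chosen by the coin of its piece. In (b) we therefore prescribe the same outcome for at most two coins. In (c) we also prescribe at most two coins, and they belong to different pieces.
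\end{proof}

\begin{proposition}[Insertion]\label{prop:ins}
Let $z\in\MP(\Gamma)$, and let $N$ be a random matching with marginals $p_e\le z_e$. Suppose that the two ends of each edge are simultaneously free with probability at least $\eta$. Then there is a random matching with marginals $p'_e$ satisfying
\[
0\le z_e-p'_e\le(1-\eta/8)(z_e-p_e)\qquad\text{for all }e\in E .
\]
If $N$ is given by a rule of radius $r$ and $z$ is a fixed multiple of the input $w$, the new matching is given by a rule of radius $r+1$.
\end{proposition}

\begin{proof}
Propose each edge $e$ with probability $\rho_e=(z_e-p_e)/4$, independently of the other edges and of $N$. Add $e$ to $N$ if it is proposed, no adjacent edge is proposed, and both its ends are free. The result is a matching. The numbers $\rho_f$, over the edges $f$ adjacent to $e$, have sum at most $1/2$. Hence $e$ is added with probability between $\eta\rho_e/2$ and $\rho_e$. The decision involves only $e$ and its adjacent edges.
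\end{proof}

To use insertion we need pairs of free vertices. In bipartite graphs one crossover provides them.

\begin{es}\label{ex:bip}
Let $\Gamma$ be bipartite, and suppose that each vertex is free in $M$ with probability at least $\delta$. Let $uv$ be an edge. With probability at least $\delta^2$, the vertex $u$ is free in $M$ and $v$ is free in $M'$. A path in $M\cup M'$ from $u$ to $v$ would then be alternating, with first edge in $M'\setminus M$ and last edge in $M\setminus M'$. It would have even length, which is impossible. By Proposition~\ref{prop:cross}(c), both $u$ and $v$ are free in $N$ with probability at least $\delta^2/4$.

In a triangle, by contrast, a uniformly chosen edge leaves each vertex free with probability $1/3$. Yet only the deletions can make two vertices free in its crossover. The general argument must therefore use the inequalities for odd sets.
\end{es}

\section{A local representation theorem for the matching polytope}\label{sec:local}

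We state the main result first and then prove it in several steps.

\begin{theorem}\label{thm:local}
For every $\eps\in(0,1)$ there is a local rule of radius $r\le\exp\exp(C/\eps)$ such that, for every countable graph $\Gamma=(V,E)$ and every $w\in\MP(\Gamma)$,
\[
\PP\bigl(e\in M(\Gamma,w,U)\bigr)=(1-\eps)\,w_e\qquad\text{for all }e\in E .
\]
For bipartite graphs, radius $C\eps^{-5}\log^2(2/\eps)$ suffices. Here $C$ is an absolute constant.
\end{theorem}

Fix $\delta\in(0,1)$ and $w\in\MP(\Gamma)$. Let $\pi_0$ be the law of a random matching with marginals at most $(1-\delta)w$. Let $\pi_{t+1}$ be the law of the crossover of a matching with law $\pi_t$, for any fixed $\theta$ and $\ell$. By Proposition~\ref{prop:cross}(a), the marginals of every $\pi_t$ are at most $(1-\delta)w$. In particular, each vertex is free with probability at least $\delta$. For distinct vertices $u,v$, adjacent or not, put
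\[
q_t(u,v)=\pi_t(u\text{ and }v\text{ are free}).
\]
In the next two proofs, $M$ and $M'$ are the independent matchings of law $\pi_t$ that enter the crossover.

\begin{lemma}\label{lem:triangle}
For distinct vertices $u,v,z$ and all $t\ge0$,
\begin{align}
q_{t+1}(u,v)&\ge\tfrac14\,q_t(u,v),\label{eq:keep}\\
q_{t+1}(u,v)+q_{t+1}(u,z)&\ge\tfrac{\delta}{4}\,q_t(v,z).\label{eq:triangle}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:keep} follows from Proposition~\ref{prop:cross}(b). With probability at least $\delta q_t(v,z)$, the vertex $u$ is free in $M$ while $v$ and $z$ are free in $M'$. All three vertices then have degree at most one in $M\cup M'$. A component contains at most two such vertices, so one of $v,z$ lies outside the component of $u$. By Proposition~\ref{prop:cross}(c), that vertex and $u$ are both free in the crossover with conditional probability at least $1/4$.
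\end{proof}

Given $S\subseteq V$, we call a vertex of $S$ \emph{exposed} if it is not matched to another vertex of $S$. Thus an exposed vertex is either free or matched outside $S$. The next lemma turns exposed vertices into free ones.

\begin{lemma}\label{lem:release}
Let $u,v\in S$ be distinct, and let $D$ be a set of edges containing $u$. Suppose that $0<\gamma\le1$ and that $q_t(v,z)\ge\gamma$ for all $z\notin S$. Then
\[
\pi_{t+1}(\text{no edge of $D$ is used, $v$ is free})\ \ge\ \frac\gamma4\;\pi_t(\text{no edge of $D$ is used, $v$ is exposed}).
\]
\end{lemma}

\begin{proof}
Condition on a matching $M$ in the event on the right. If $v$ is free in $M$, apply Proposition~\ref{prop:cross}(b). Otherwise $vz\in M$ for some $z\notin S$. With probability at least $\gamma$, both $v$ and $z$ are free in $M'$. The edge $vz$ is then an entire component of $M\cup M'$, and it does not contain $u$. Proposition~\ref{prop:cross}(c) completes the proof.
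\end{proof}

\begin{proposition}\label{prop:key}
Let $k=\lceil2/\delta\rceil$, $\eta_1=2^{-11}\delta^2k^{-2}$ and $\eta_{t+1}=\eta_t^2$. Then $q_{4k}(u,v)\ge\eta_{4k}$ for all distinct $u,v\in V$.
\end{proposition}

The bound does not depend on $\theta$ or $\ell$. This will allow us to make the loss in the crossovers much smaller than the gain from insertion.

\begin{proof}
Fix a vertex $o$. For $t\ge1$ set
\[
S_t=\{o\}\cup\{v\ne o:\ q_t(o,v)<\eta_t\}.
\]
We must show that $S_{4k}=\{o\}$. Note that $\eta_{t+1}\le\delta\eta_t/8$. Hence \eqref{eq:keep} gives $S_{t+1}\subseteq S_t$.

\smallskip\noindent\emph{Step 1: the sets are small.} For $t\ge0$ and distinct $u,v\in S_{t+1}$ we have
\begin{equation}\label{eq:inside}
q_t(u,v)\le 8\eta_{t+1}/\delta .
\end{equation}
If one of $u,v$ is $o$, this follows from \eqref{eq:keep}. Otherwise \eqref{eq:triangle} gives $\frac\delta4q_t(u,v)\le q_{t+1}(o,u)+q_{t+1}(o,v)<2\eta_{t+1}$.

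Suppose that $S_1$ contained $k$ distinct vertices. By inclusion--exclusion and \eqref{eq:inside}, the $\pi_0$-probability that one of them is free would be at least
\[
k\delta-\binom k2\frac{8\eta_1}{\delta}\ge2-2^{-9}\delta>1 .
\]
Therefore $|S_1|<k$.

It now suffices to prove that $S_t=S_{t+4}$ implies $S_t=\{o\}$. Indeed, the size then drops at least once in every four steps until it reaches $1$. So assume that $S_t=\dots=S_{t+4}=S$.

\smallskip\noindent\emph{Step 2: pairs across the boundary of $S$ are often free.} Let $v\in S$ and $z\notin S$. If $v=o$, then $q_{t+1}(v,z)\ge\eta_{t+1}$ because $z\notin S_{t+1}$. If $v\ne o$, then \eqref{eq:triangle} gives
\[
q_{t+1}(v,z)\ge\frac\delta4\,q_t(o,z)-q_{t+1}(v,o)\ge\frac{\delta\eta_t}{4}-\eta_{t+1}\ge\eta_{t+1}.
\]
By \eqref{eq:keep}, both $q_{t+1}(v,z)$ and $q_{t+2}(v,z)$ are at least $\gamma:=\eta_{t+1}/4$.

\smallskip\noindent\emph{Step 3: two exposed vertices are rare.} Let $u,v\in S$ be distinct. Apply Lemma~\ref{lem:release} at time $t+1$, with $D$ the set of edges joining $u$ to $S$. Then apply it at time $t+2$, with the roles of $u$ and $v$ interchanged and with $D$ the set of all edges at $v$. We obtain
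\[
q_{t+3}(u,v)\ge\frac\gamma4\,\pi_{t+2}(u\text{ exposed},\ v\text{ free})\ge\frac{\gamma^2}{16}\,\pi_{t+1}(u\text{ and }v\text{ exposed}).
\]
Since $u,v\in S_{t+4}$ and $\eta_{t+4}=\eta_{t+1}^8$, inequality \eqref{eq:inside} yields
\[
\pi_{t+1}(u\text{ and }v\text{ exposed})\le\frac{2^{11}\eta_{t+4}}{\delta\,\eta_{t+1}^2}\le\frac{2^{11}\eta_1}{\delta}=\frac{\delta}{k^2}.
\]
Let $Z$ be the number of exposed vertices of $S$. Summing over pairs gives $\pi_{t+1}(Z\ge2)\le\delta/2$.

\smallskip\noindent\emph{Step 4: the inequality for odd sets.} The vertex $o$ is free with probability at least $\delta$, so $\pi_{t+1}(Z\ge1)\ge\delta$. Hence $Z=1$ has positive probability. Since $Z\equiv|S|\pmod2$, the size of $S$ is odd and $Z$ never vanishes. It follows that $\pi_{t+1}(Z=1)\ge1-\delta/2$.

When $Z=1$, the matching has $(|S|-1)/2$ edges inside $S$. Estimating the expected number of such edges from both sides, we find
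\[
\Bigl(1-\frac\delta2\Bigr)\frac{|S|-1}{2}\le(1-\delta)\sum_{e\subseteq S}w_e\le(1-\delta)\frac{|S|-1}{2}.
\]
This forces $|S|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\delta=\eps/2$ and $z=(1-\delta)w$. Let $J=4k$ and $\eta=\eta_{4k}$ be given by Proposition~\ref{prop:key}. For bipartite graphs take instead $J=1$ and $\eta=\delta^2/4$, as in Example~\ref{ex:bip}. In either case, $J$ crossovers turn any random matching with marginals at most $z$ into one satisfying the hypotheses of Proposition~\ref{prop:ins}. Set
\[
\tau=\frac{\delta\eta}{16J},\qquad\theta=\frac\tau2,\qquad
\ell=\Bigl\lceil\frac1\theta\log\frac4\tau\Bigr\rceil,\qquad
n=\Bigl\lceil\frac8\eta\log\frac2\delta\Bigr\rceil .
\]
Then $\theta+2(1-\theta)^\ell\le\tau$.

Start from the empty matching and perform $n$ rounds, each consisting of $J$ crossovers followed by one insertion. The marginals never exceed $z$, and each crossover lowers the marginal of $e$ by at most $\tau z_e$. So after $j$ rounds the marginals satisfy $0\le z_e-p_e\le\xi_jz_e$ for every $e$, where
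\[
\xi_0=1,\qquad \xi_{j+1}=(1-\eta/8)(\xi_j+J\tau).
\]
Summing the geometric series gives $\xi_n\le(1-\eta/8)^n+8J\tau/\eta\le\delta$. The final marginals therefore satisfy
\[
p_e\ge(1-\delta)^2w_e\ge(1-\eps)w_e .
\]
Keep each edge $e$ of the matching independently with probability $(1-\eps)w_e/p_e$, read as $0$ when $p_e=0$. The marginals become exactly $(1-\eps)w_e$, and the radius does not change.

The resulting rule has radius $n(2\ell J+1)$. In general $\log(1/\eta)\le\exp(O(1/\eps))$, which gives the first bound. In the bipartite case $n=O(\eps^{-2}\log(2/\eps))$ and $\ell=O(\eps^{-3}\log(2/\eps))$, which gives the second.
\end{proof}

\begin{rem}\label{rem:lower}
The loss $\eps$ is unavoidable for a local rule. Consider the two-way infinite path with $w\equiv1/2$, and two edges at distance $2r+2$. They are chosen independently, so exactly one of them is chosen with probability $(1-\eps^2)/2$. When this happens, one of the $2r+2$ vertices between them is free. Each vertex is free with probability $\eps$. Hence $(2r+2)\eps\ge(1-\eps^2)/2$.
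\end{rem}

\section{Invariant matchings for arbitrary groups}\label{sec:inv}

The loss disappears if we ask only for invariance. We also allow the weights to be random, so that the result can be iterated.

\begin{theorem}\label{thm:inv}
Let a group $G$ act by automorphisms on a countable graph $\Gamma=(V,E)$.
\begin{enumerate}
\item[(a)] A function $w\colon E\to[0,1]$ gives the marginals of a random matching with $G$-invariant law if and only if $w$ is $G$-invariant and belongs to $\MP(\Gamma)$.
\item[(b)] Let $G$ also act by homeomorphisms on a compact metrizable space $\Omega$, preserving a probability measure $\nu$. Let $w\colon\Omega\to\MP(\Gamma)$ be continuous and equivariant. Then there is a random pair $(\omega,M)$ with $G$-invariant law such that $\omega$ has law $\nu$ and $\PP(e\in M\mid\omega)=w_e(\omega)$ for all $e\in E$.
\end{enumerate}
In both cases, almost surely $M$ covers every vertex $v$ with $\sum_{e\ni v}w_e=1$.
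\end{theorem}

\begin{proof}
Necessity in (a) is clear, and sufficiency is the case of (b) in which $\Omega$ is a point.

For (b), take $\omega$ with law $\nu$, independent of the labels $U$. Let $\lambda_\eps$ be the law of $(\omega,M(\Gamma,w(\omega),U))$ under the rule of Theorem~\ref{thm:local}. The law of $(\omega,U)$ is invariant and a local rule commutes with automorphisms, so $\lambda_\eps$ is invariant. For $f\in C(\Omega)$ and $e\in E$,
\[
\int f(\omega)\,1_M(e)\,d\lambda_\eps=(1-\eps)\int f\,w_e\,d\nu .
\]
The space $\Omega\times\mathcal M(\Gamma)$ is compact and metrizable, $G$ acts on it by homeomorphisms, and the integrand on the left is continuous. Any weak limit point of $\lambda_\eps$ as $\eps\to0$ therefore has the required properties.

The last assertion holds because the events $\{e\in M\}$, for $e\ni v$, are disjoint, and $V$ is countable.
\end{proof}

One might suspect a general principle by which any invariant average of combinatorial objects is an average under an invariant measure. The next result shows that this fails as soon as three-point sets are allowed. A \emph{packing} in a family of sets is a subfamily of pairwise disjoint sets. It is an \emph{exact cover} if it covers every point.

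\begin{proposition}\label{prop:three}
A countable group $G$ is amenable if and only if it has the following property. For every countable $G$-set and every invariant family of nonempty subsets with at most three points, whenever a random packing has invariant marginals, some random packing with invariant law has the same marginals.
\end{proposition}

\begin{proof}
The laws with given invariant marginals form a compact convex $G$-set. If $G$ is amenable and this set is nonempty, it contains a fixed point.

Let $G$ be non-amenable. Then there are a finite set $S\subseteq G$ and a two-to-one surjection $f\colon G\to G$ with $f(g)\in gS$ for all $g$ \cite[Section~4.9]{CC}. Introduce Boolean variables $t_{g,s}$, for $g\in G$ and $s\in S$, with the constraints
\begin{equation}\label{eq:paradox}
\sum_{s\in S}t_{g,s}=1,\qquad\sum_{s\in S}t_{gs^{-1},s}=2\qquad(g\in G).
\end{equation}
The map $f$ gives a solution. No random solution is invariant under left translations, since the two sums would have the same expectation.

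We first encode \eqref{eq:paradox} as a colouring problem, using the standard reduction of satisfiability to $3$-colouring \cite{GJS}. For each Boolean formula it provides a finite graph containing a triangle $abc$ and one vertex for each variable, adjacent to $c$. A variable is read as true when it has the colour of $a$. A proper $3$-colouring of these vertices extends to the graph exactly when the formula is satisfied.

Take a triangle $a_gb_gc_g$ for each $g\in G$ and a vertex for each variable $t_{g,s}$. For $s\in S$, join each vertex of the triangle at $g$ to the two differently named vertices of the triangle at $gs$. This forces the two triangles to be coloured alike. At each $g$, attach a copy of one fixed finite graph expressing \eqref{eq:paradox}. We obtain a locally finite graph on whose vertices $G$ acts freely. It has a proper $3$-colouring, but no invariant random one.

Next, take as points the vertices $v$ of this graph and the pairs $(e,i)$, where $e$ is an edge and $i$ a colour. Take as sets the singletons $\{(e,i)\}$ and the sets $A_{v,i}=\{v\}\cup\{(e,i):e\ni v\}$. Exact covers correspond to proper $3$-colourings. Fix one colouring and permute the three colours uniformly at random. Every set is then used with probability $1/3$.

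Finally, replace each set $A_{v,i}=\{p_1,\dots,p_m\}$ having $m>3$ by the triples $\{p_j,u_j,u'_j\}$ and the pairs $\{u'_j,u_{j+1}\}$. Here $j$ runs modulo $m$, and the points $u_j,u'_j$ are new. This can be done equivariantly because the action on vertices is free. An exact cover uses either all these triples or all these pairs. So we have a random exact cover by sets of at most three points, with invariant marginals $1/3$ and $2/3$. Any random packing with these marginals is almost surely an exact cover. If its law were invariant, it would give an invariant random $3$-colouring, a contradiction.
\end{proof}

\section{Linear GENEOs and \texorpdfstring{$T$}{T}-permutant measures}\label{sec:geneo}

Let $B=(b_{yx})$ be a stochastic matrix with column sums $c_x=\sum_yb_{yx}$. If a random map $h$ satisfies $\PP(h(y)=x)=b_{yx}$, then $|h^{-1}(x)|$ has mean $c_x$. We call $h\in X^Y$ \emph{balanced for $B$} if
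\[
\lfloor c_x\rfloor\le|h^{-1}(x)|\le\lceil c_x\rceil\qquad\text{whenever }c_x<\infty .
\]
This is the narrowest range of integers compatible with the mean.

\begin{theorem}\label{thm:birkhoff}
Let $X$ and $Y$ be countable, and let $B$ be a stochastic matrix satisfying \eqref{eq:matrix}. Then $B$ is the matrix of $F_\mu$ for a $T$-permutant probability measure $\mu$ concentrated on the maps that are balanced for $B$.

In particular, for every $G\subseteq\Aut(X)$, every $G$-invariant doubly stochastic matrix on $X$ is the mean of a random permutation of $X$ whose law is invariant under conjugation by $G$.
\end{theorem}

\begin{proof}
We build a weighted bipartite graph between $Y$ and a set of \emph{slots}. If $0<c_x<\infty$, create slots $(x,i)$ for $1\le i\le\lceil c_x\rceil$, and put $s_{x,i}=\min\{1,c_x-i+1\}$. These numbers sum to $c_x$. Join each $y$ to $(x,i)$ by an edge of weight $b_{yx}s_{x,i}/c_x$. If $c_x=\infty$, create a slot $(x,y)$ for each $y\in Y$, joined only to $y$, with weight $b_{yx}$.

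The weights sum to $1$ at each $y$, to $s_{x,i}$ at $(x,i)$, and to $b_{yx}$ at $(x,y)$. Since the graph is bipartite, they lie in its matching polytope. Let $g\in G$ act by
\[
y\mapsto T(g)y,\qquad(x,i)\mapsto(gx,i),\qquad(x,y)\mapsto(gx,T(g)y).
\]
By \eqref{eq:matrix}, this action preserves the weighted graph.

Theorem~\ref{thm:inv} gives an invariant random matching with these marginals. Almost surely it covers all of $Y$, and every slot $(x,i)$ with $i\le\lfloor c_x\rfloor$. Let $h(y)$ be the first coordinate of the slot matched to $y$. Then $h$ is balanced and $\PP(h(y)=x)=b_{yx}$. Acting by $g$ on the matching replaces $h$ with $ghT(g)^{-1}$, so the law of $h$ is $T$-permutant. If every $c_x$ equals $1$, a balanced map is a bijection.
\end{proof}

For a normal operator with matrix $B$, let $B^\oplus$ and $B^\ominus$ be the entrywise positive and negative parts of $B$, as in \cite{CFQ}.

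\begin{theorem}\label{thm:geneo}
Let $X$ and $Y$ be countable, and let $T(G)$ act transitively on $Y$. A map $F\colon\ell^\infty(X)\to\ell^\infty(Y)$ is a normal linear GENEO if and only if $F=F_\mu$ for a $T$-permutant measure with $\|\mu\|\le1$. One can take
\[
\mu=\beta^\oplus\mu^\oplus-\beta^\ominus\mu^\ominus,\qquad\|\mu\|=\|F\|.
\]
Here $\beta^\oplus$ is the common row sum of $B^\oplus$, and $\mu^\oplus$ is a $T$-permutant probability measure on maps balanced for $B^\oplus/\beta^\oplus$. The same holds for $\ominus$, and a term with zero coefficient is omitted.
\end{theorem}

\begin{proof}
Sufficiency was noted in Section~\ref{sec:prelim}. If $F$ is a normal linear GENEO, then $B^\oplus$ and $B^\ominus$ satisfy \eqref{eq:matrix}. By transitivity each of them has constant row sums, and $\beta^\oplus+\beta^\ominus=\|F\|$. Apply Theorem~\ref{thm:birkhoff} to the normalized matrices. The resulting measure satisfies $F_\mu=F$, and $\|F\|\le\|\mu\|\le\beta^\oplus+\beta^\ominus$.
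\end{proof}

Without the statement on fibres, Theorem~\ref{thm:geneo} would follow from Remark~\ref{rem:indep}. With it, we can decide when permutations suffice. Write $G_x$ for the stabilizer of $x$. We call the action of $G$ on $X$ \emph{unimodular} if $|G_yx|=|G_xy|$ for all $x,y\in X$, where both sides may be infinite.

\begin{theorem}\label{thm:perm}
Let $G\subseteq\Aut(X)$ act transitively on a countable set $X$, and let $T$ be the identity. The following are equivalent.
\begin{enumerate}
\item[(i)] Every normal linear GENEO from $(\ell^\infty(X),G)$ to itself equals $F_\mu$ for a permutant measure $\mu$ concentrated on $\Aut(X)$, with $\|\mu\|\le1$.
\item[(ii)] The action is unimodular.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal O$ be the orbit of a pair $(y,x)\in X\times X$. By transitivity, $\mathcal O$ has $|G_yx|$ entries in each row and $|G_xy|$ entries in each column.

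Assume (ii). The matrices $B^\oplus$ and $B^\ominus$ are nonnegative and constant on orbits, so their column sums equal their row sums. The balanced maps in Theorem~\ref{thm:geneo} are then permutations.

Assume (i), and suppose that $m=|G_yx|$ is finite. The matrix $1_{\mathcal O}/m$ defines a normal linear GENEO. If $\mu$ is concentrated on $\Aut(X)$, all row and column sums of the matrix of $F_\mu$ equal $\mu(\Aut(X))$. Hence $|G_xy|/m=1$. The same argument applies when $|G_xy|$ is finite.
\end{proof}

\begin{es}
Let $X$ be the vertex set of the $3$-regular tree. Its full automorphism group is non-amenable. The action is unimodular, because any two vertices can be interchanged, so all normal linear GENEOs are represented by permutations. The stabilizer of an end is amenable as a locally compact group, and it also acts transitively. For this group, composition with the two-to-one map sending each vertex one step toward the end is a GENEO with no such representation.
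\end{es}

\section{Applications}\label{sec:app}

\subsection{Decompositions of regular graphs}

For unimodular graphs, parts (b) and (c) below are known \cite{CLP,To}.

\begin{corollary}
Let $\Gamma=(V,E)$ be a countable $d$-regular graph, with $1\le d<\infty$. The following random objects exist, with laws invariant under all automorphisms of $\Gamma$.
\begin{enumerate}
\item[(a)] If at least $d$ edges leave every finite set of odd size, a perfect matching containing each edge with probability $1/d$.
\item[(b)] If $\Gamma$ is bipartite, a partition of $E$ into perfect matchings $M_1,\dots,M_d$.
\item[(c)] If $d=2m$, permutations $\sigma_1,\dots,\sigma_m$ of $V$ such that $(v,i)\mapsto\{v,\sigma_i(v)\}$ is a bijection onto $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), an odd set $S$ contains at most $(d|S|-d)/2$ edges. So $w\equiv1/d$ belongs to $\MP(\Gamma)$, and Theorem~\ref{thm:inv}(a) applies.

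For (b), suppose that disjoint perfect matchings $M_1,\dots,M_j$ with invariant joint law have been constructed, where $j<d$. Such tuples form a compact space $\Omega$. Give weight $1/(d-j)$ to the unused edges and $0$ to the others. Theorem~\ref{thm:inv}(b) provides $M_{j+1}$.

For (c), apply Theorem~\ref{thm:birkhoff} with $Y=E$, $X=V$ and $b_{ev}=1/2$ for $v\in e$. Orient each edge $e$ away from $h(e)$. Every vertex then has $m$ outgoing and $m$ incoming edges. The arcs form an invariant random $m$-regular subgraph of the bipartite double cover of $\Gamma$. Repeat the induction in (b), including this subgraph in the data recorded by $\Omega$. The resulting $m$ perfect matchings of the double cover are the required permutations.
\end{proof}

\subsection{Borel graphs}\label{sec:borel}

A \emph{Borel graph} has a standard Borel space of vertices and a Borel set of edges. We define $\MP(\Gamma)$ by the same inequalities as before. The \emph{Borel fractional chromatic index} is the infimum of $a/b$ over all lists of $a$ Borel matchings that cover every edge at least $b$ times.

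\begin{theorem}\label{thm:borel}
Let $\Gamma=(V,E)$ be a locally finite Borel graph.
\begin{enumerate}
\item[(a)] For every Borel $w\in\MP(\Gamma)$ and every $\eps\in(0,1)$ there is a jointly Borel family of matchings $(M_\omega)_{\omega\in[0,1]^{\N}}$ such that $\PP(e\in M_\omega)=(1-\eps)w_e$ for every edge $e$, under the product measure.
\item[(b)] If $\Gamma$ has finite maximum degree $\Delta\ge1$, its Borel fractional chromatic index equals the classical value
\[
\chi^*=\max\Bigl\{\Delta,\ \sup_S\frac{2\,|\{e\in E:e\subseteq S\}|}{|S|-1}\Bigr\},
\]
where $S$ ranges over the finite sets of odd size at least $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
We simulate independent labels by a Borel colouring, a device also used in \cite{Be}. A locally finite Borel graph has a proper Borel vertex colouring with countably many colours, and with finitely many if its degrees are bounded \cite[Section~4]{KST}. Let $r$ be the radius in Theorem~\ref{thm:local}. We obtain a Borel map $c\colon E\to\N$ that takes different values on distinct edges at distance at most $2r$.

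Apply the rule on each component with the labels $U_e=\omega_{c(e)}$, and call the result $M_\omega$. The labels on each $B_r(e)$ are independent and uniform, so the marginals are as stated. There are countably many types of finite coloured rooted neighbourhoods, and on each type the rule is Borel in the weights and labels. This proves (a).

For (b), take $w\equiv1/\chi^*$ and let $c$ have finite range. Now there are finitely many types, and each $M_\omega$ is a union of type classes. Thus only finitely many Borel matchings $M_1,\dots,M_n$ occur, with probabilities $\lambda_1,\dots,\lambda_n$. List $M_i$ exactly $\lceil L\lambda_i\rceil$ times. This gives at most $L+n$ matchings covering each edge at least $L(1-\eps)/\chi^*$ times. Let $L\to\infty$ and then $\eps\to0$.

Conversely, if $a$ matchings cover each edge at least $b$ times, their average lies in $\MP(\Gamma)$ and is everywhere at least $b/a$. Hence $a/b\ge\chi^*$.
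\end{proof}

No measure on $V$ is involved, and no null set is discarded. The integer problem behaves differently: Marks \cite{Ma} constructed acyclic $\Delta$-regular Borel graphs whose edges cannot be covered by fewer than $2\Delta-1$ Borel matchings. By Theorem~\ref{thm:borel}, their Borel fractional chromatic index is $\Delta$.

\section{Conclusions}\label{sec:concl}

Up to an arbitrarily small loss, points of the matching polytope can be decomposed into matchings by a rule of bounded radius. In the limit this gives exact invariant decompositions for every group, and it extends the permutant representation theorems to normal operators on countable domains. For permutations and transitive actions, the only obstruction is the failure of unimodularity. The construction uses the matrix alone and never sums over the group.

Two questions remain. The first is the best radius in Theorem~\ref{thm:local}. It is at least of order $1/\eps$ by Remark~\ref{rem:lower}, and we do not know whether a polynomial bound holds for non-bipartite graphs. The second is to determine which other combinatorial polytopes satisfy Theorem~\ref{thm:inv} for all groups.

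\end{document}
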